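# Dynamic Pricing and Demand Learning on a Symmetric Network of Products: Optimal Rates for Arbitrary Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $N$ products over $T$ periods. Demand is linear, with an unknown price-sensitivity matrix from a class of complexity $h$. Keskin, Simchi-Levi and Talwai bounded the pseudo-regret by roughly $\sqrt{N(N+h)T}$, so that the size of the product network multiplies its complexity. We prove that when cross-price effects are symmetric, the two quantities add. For an arbitrary class, with $h$ its metric entropy in operator norm, adaptively chosen prices determine the whole matrix to operator-norm accuracy $\varepsilon$ in $\tilde O((N+h)/\varepsilon^2)$ periods. Without adaptivity, or without symmetry, about $N$ times as many periods can be necessary. We deduce a pseudo-regret of $\tilde O(\sqrt{(N+h)T})$, with no concavity assumption and with baseline demands that may change over time. When own-price sensitivities are unknown, the entropy determines three quantities up to logarithmic factors: the minimax estimation error of every star-shaped class, the minimax regret of every convex and centrally symmetric class, and the minimax regret of every class with strongly concave revenue. The proof combines a noisy power iteration with Stein's identity for the projection onto a convex hull.

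## 1. Introduction

A seller with many products has many cross-price effects to learn, and it can try only one price vector per period. It must therefore rely on structure. Perhaps few pairs of products interact, or all interactions are weak, or they vary smoothly with product features. Keskin, Simchi-Levi and Talwai (2021), henceforth KST, formalized these three hypotheses and asked how the size and structure of the product network govern the seller's performance.

Their answer has a common form. A PAC-Bayesian argument assigns a complexity $h$ to the hypothesis, and optimism turns it into a regret of order $\sqrt{N(N+h)T}$. This bound is informative only after $N(N+h)$ periods, and hence never before $N^2$ periods, however simple the network is. We show that about $N+h$ periods suffice, for any structure, provided that cross-price effects are symmetric. Symmetry holds whenever linear demand comes from a representative consumer with quasilinear quadratic utility (Amir et al. 2017).

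### 1.1. Related Work

Keskin and Zeevi (2014) and den Boer (2014) study multi-product pricing with the number of products held fixed. Mueller et al. (2019) exploit low-rank demand. KST is the closest earlier work, and the demand model, the price set and the three sparsity frameworks used here are theirs. Wang et al. (2026) study a related bandit problem with sparse network interference, in which the objective is linear in the action. When only a scalar reward is observed, a quadratic objective on the ball has regret of order $N\sqrt T$ even at rank one (Lattimore and Hao 2021, Huang et al. 2021).

Demand learning in this model is the estimation of a matrix from noisy matrix-vector products. The noisy power method (Hardt and Price 2014) finds leading eigenvectors from such products, and it is one of our ingredients. Amsel et al. (2025) initiated the study of arbitrary finite families of matrices. They count exact products, measure error in Frobenius norm, and show that access to the transpose reduces the count from $h$ to about $\sqrt h$. Our products are noisy and our loss is the operator norm, so the obstacle is different: an error concentrated in a few unknown directions is hidden by the noise.

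Metric entropy is known to determine minimax rates when the loss matches the information geometry of the experiment (Yang and Barron 1999). The operator norm does not match it, and sharp rates under passive sampling have required arguments specific to each class, as in Cai and Zhou (2012). Adaptive design is not a general remedy either: it gains little in the estimation of sparse vectors (Arias-Castro et al. 2013). To our knowledge, no bound additive in dimension and entropy was known for general classes of matrices.

### 1.2. Overview of Main Contributions

The main result, Theorem 1, is a policy that learns a symmetric matrix from any family of $e^h$ candidates to accuracy $\varepsilon$ in $\tilde O((N+h)/\varepsilon^2)$ periods. It tolerates misspecification, and it has a PAC-Bayesian form that adapts to unknown sparsity or smoothness. Theorem 2 shows that its rate is optimal class by class.

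We then use Theorem 1 in both directions. As a subroutine, it gives regret $\tilde O(\sqrt{(N+h)T})$ without concavity (Theorem 3). As a way of generating baseline demands, it gives matching lower bounds, including one for every strongly concave class (Theorem 4). These results settle the symmetric versions of the three frameworks of KST under changing baseline demand (Corollary 2).

## 2. Model and Preliminaries

Let $N,T\ge4$, with $T$ even. In period $t$ the seller chooses a price vector $p_t$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^N$ and observes the demand
$$D_t=d_t+\Theta p_t+\epsilon_t .$$
The shocks $\epsilon_t$ are independent $\mathcal N(0,I)$ vectors. The unknown matrix $\Theta$ is symmetric, with operator norm $\|\Theta\|\le K$ for a fixed $K\ge4$.

Periods $2k-1$ and $2k$ form *season* $k$. The baseline demand $d_t$ is constant within a season and satisfies $\|d_t\|\le K$. The sequence of baselines is arbitrary and fixed in advance, and each is revealed at the start of its season. KST consider a constant baseline.

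The expected revenue is $r_t(p)=p\cdot(d_t+\Theta p)$, and the pseudo-regret is
$$\Delta_T=\sum_{t=1}^T\Big(\max_{p\in\mathbb B}r_t(p)-r_t(p_t)\Big).$$
A *class* $\mathcal F$ is a nonempty set of symmetric matrices of norm at most $K$. Its minimax regret and minimax estimation error are
$$\Delta_T^*(\mathcal F)=\inf\ \sup_{\Theta\in\mathcal F,\,(d_t)}\mathbb E\,\Delta_T,\qquad \mathcal E_T^*(\mathcal F)=\inf\ \sup_{\Theta\in\mathcal F}\mathbb E\,\|\hat\Theta-\Theta\|.$$
The infima run over randomized nonanticipating policies and, in the second case, over estimators $\hat\Theta$ based on $T$ periods.

For symmetric $\hat\Theta$, the error $\|\hat\Theta-\Theta\|$ is exactly the largest error in predicted revenue over $\mathbb B$. A seller who optimizes against $\hat\Theta$ therefore loses at most twice this amount, whatever baseline demand, price ladder or other constraint it later faces.

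### 2.1. Complexity of a Class

Let $H(\delta)$ be the logarithm of the least number of operator-norm balls of radius $\delta$, centered in $\mathcal F$, that cover $\mathcal F$. Define
$$\Psi=\Psi_T(\mathcal F)=\inf_{\delta>0}\{H(\delta)+T\delta^2\}.$$
For a prior $\mu$ on symmetric matrices of norm at most $K$, the pointwise analogue is
$$\psi_\mu(\Theta)=\inf_{\delta>0}\Big\{\log\frac1{\mu(B:\|B-\Theta\|\le\delta)}+T\delta^2\Big\}.$$
This is the quantity that KST estimate for each of their priors. In these terms their regret bounds have order $\sqrt{N(N+\psi_\mu)T}$.

We say that $\mathcal F$ has a *free diagonal* if it contains every diagonal matrix with entries in $[-3,-2]$. This expresses that own-price sensitivities are unknown. Since $H(2K)=0$, and since a free diagonal forces $H(\delta)\ge N\log2$ for $\delta<1/2$, such a class satisfies
$$\tfrac14\min\{N,T\}\le\Psi\le4K^2T.\tag{1}$$
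A class is *star-shaped* if it contains the segment from some fixed member to every other member.

### 2.2. Three Sparsity Frameworks

Write $\Theta=\operatorname{diag}(b)+W$, where $W$ is symmetric, has zero diagonal and satisfies $\|W\|\le1$. The frameworks of KST restrict $W$ as follows.

- **$L_0$ sparsity.** $W$ has at most $s\le N^2$ nonzero entries, in unknown positions.
- **Off-diagonal sparsity.** $|W_{ij}|\le1/N$ for all $i,j$.
- **Spectral sparsity.** $W_{ij}=\kappa(g_i-g_j)$ for $i\ne j$, where the $g_i$ are product features. The even function $\kappa$ ranges over a fixed convex family that contains $0$ and whose sup-norm entropy at scale $\delta$ is polylogarithmic in $1/\delta$. The kernel assumptions of KST give entropy $O(\log^2(1/\delta))$.

Each framework has a *general version*, with $|b_i|\le3$, and a *concave version*, with $b_i\in[-3,-2]$.

### 2.3. PAC-Bayesian Estimator

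For prediction we use the usual exponentially weighted mean. Given a finite class $\mathcal M$ and observations $y_j=\Theta v_j+z_j$ at points $v_j\in\mathbb B$, put
$$\hat\Theta_k=\sum_{B\in\mathcal M}\omega_k(B)B,\qquad \omega_k(B)\propto\exp\Big(-\frac1{4K^2}\sum_{j<k}\|y_j-Bv_j\|^2\Big).\tag{2}$$

**Remark 1 (Notation).** The letters $C,c$ denote positive constants that may change from line to line. They depend only on $K$ and, under spectral sparsity, on the family of functions. We write $a\lesssim b$ if $a\le C\log^C(NT)\,b$, and $a\approx b$ if $a\lesssim b\lesssim a$. The Frobenius norm is $\|\cdot\|_F$, the semidefinite order is $\preceq$, and mutual information is $\mathsf I$. Projections onto subspaces are orthogonal. A *measurement* $(x,\tau)$ holds the price $x\in\mathbb B$ for $\tau$ periods and records the average of $D_t-d_t$, which has law $\mathcal N(\Theta x,I/\tau)$. We call $\tau$ its *length*.

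## 3. Analysis

### 3.1. Analysis of Demand Learning

Suppose that the current estimate is wrong by $\delta$ in one unknown direction. A random unit price yields only about $\delta^2/N$ units of information about this error per period. This is the source of the factor $N$ in the earlier bounds. A power iteration finds the direction in about $N/\delta^2$ periods, but there may be too many bad directions to find one at a time.

We locate them together. A power iteration started from a Gaussian vector returns a Gaussian mixture of the bad directions. We project this sample onto the convex hull of all the mixtures that the class allows. The projection must follow the sample as it moves along the bad directions, so its Jacobian is close to the identity on most of them. On the other hand, the Jacobian has small trace, because the hull has small Gaussian width. The trace calculation is the familiar one for degrees of freedom (Stein 1981, Meyer and Woodroofe 2000). The new step is to use the Jacobian as an estimate of a subspace.

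**Lemma 1.** *Let $\gamma=1/64$. Let $V$ be a Euclidean space of dimension at most $n$, and let $\mathcal S$ be a family of at most $e^h$ projections on $V$, each of rank at most $\ell$. There is a randomized rule, depending only on $\mathcal S$, $n$ and $m$, that maps an $m$-column matrix $Y\in V^m$ to an operator $0\preceq Q\preceq I$ on $V$ and has the following property.*

*Suppose that $Y=A^{1/2}Z+\Xi$, where $A\succeq0$ is fixed, $Z$ is standard Gaussian and $\Xi$ is independent of $Z$. Suppose also that*
$$\operatorname{tr}A\le n,\qquad \min_{S\in\mathcal S}\operatorname{tr}((I-S)A)\le\gamma^2n,\qquad \mathbb E\|\Xi\|_F^2\le\gamma^2mn.$$
*Then*
$$\mathbb E\operatorname{tr}Q\le\gamma^{-2}\sqrt n\,\big(\sqrt\ell+\sqrt{2h/m}\big),\qquad \mathbb E\operatorname{tr}((I-Q)A)\le4\gamma n.$$

The number of samples $m$ may be far smaller than the rank of $A$. If $\ell$ and $h$ are small fractions of $n$, a single sample is enough. Repeated use of the lemma lets the seller learn $\Theta$ on half of any subspace.

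In the next two statements, $\mathcal M$ is a finite class, $h=\log|\mathcal M|$, the numbers $\delta,\beta$ lie in $(0,1)$, and $\Lambda=\log(N/(\delta\beta))$. The matrix $\Theta$ need not belong to $\mathcal M$. We assume only that
$$\min_{B\in\mathcal M}\|\Theta-B\|\le\delta .$$

**Lemma 2.** *Let $P$ be a projection of rank $n\ge1$. With at most $C\Lambda^C(1+h/n)$ measurements, each of length at most $C\Lambda^Cn/\delta^2$, the seller can compute a symmetric matrix $B=PBP$ and a projection $G\preceq P$ of rank at least $n/2$ such that*
$$\|(P\Theta P-B)G\|\le C\delta$$
*with probability at least $1-e^{-\Lambda}$.*

By symmetry, what remains unknown is the compression of $\Theta$ to the range of $P-G$. This is a problem of the same kind in half the dimension. Iterating gives the main result.

**Theorem 1.** *There is a policy, depending only on $\mathcal M$, $\delta$ and $\beta$, that makes at most $C\Lambda^C(1+h)$ measurements of total length at most*
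$$C\Lambda^C\,\frac{N+h}{\delta^2}$$
*and returns a symmetric $\hat\Theta$ such that $\|\hat\Theta-\Theta\|\le C_0\,\delta\sqrt{\log N}$ with probability at least $1-\beta$. Here $C_0\ge K$ is a constant.*

The seller does not have to know the complexity of $\Theta$ or the degree of misspecification.

**Corollary 1.** *For every prior $\mu$ there is a $T$-period policy such that, for every $\Theta$, with probability at least $1-1/T$,*
$$\|\hat\Theta-\Theta\|\lesssim\sqrt{\frac{N+\psi_\mu(\Theta)}{T}}.$$

Mixing $k$ priors equally raises $\psi_\mu$ by at most $\log k$. One policy therefore adapts to all three frameworks at once. To show that the rate is optimal, we use a standard packing argument.

**Lemma 3.** *Let $\mathcal F$ have a free diagonal, and put $\delta_0=\sqrt{\Psi/(2T)}$. Then $\mathcal F$ contains a $\delta_0$-separated set of log-cardinality at least $\Psi/2$. If $\mathcal F$ is also star-shaped, then for every $0<\eta\le\delta_0$ it contains an $\eta$-separated set of diameter at most $4\eta$ and log-cardinality at least $c\Psi/\log T$.*

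**Theorem 2.** *Every star-shaped class with a free diagonal satisfies $\mathcal E_T^*(\mathcal F)\approx\sqrt{\Psi/T}$.*

### 3.2. Analysis of Regret

We need two more lemmas. The first is the standard prediction guarantee for exponential weights (see Catoni 2004).

**Lemma 4.** *Let $\Theta$ be within $\delta$ of $\mathcal M$. Suppose that, given the past and $v_k$, the noise $z_k$ has law $\mathcal N(0,\sigma^2I)$ with $\sigma\le1$. Over at most $T$ observations, the estimator (2) satisfies*
$$\sum_k\mathbb E\|(\hat\Theta_k-\Theta)v_k\|^2\le C(\log|\mathcal M|+T\delta^2).$$

The second converts a fast learning policy into a regret lower bound. Pricing well at baseline $d$ amounts to predicting $\Theta^{-1}d$. If the baselines are the queries of an experiment that learns $\Theta^{-1}$ quickly, then these vectors must be hard to predict.

**Lemma 5.** *Let $0<a\le1$, and let $\Theta$ be uniform on a finite class $\mathcal M$ whose members satisfy $-KaI\preceq\Theta\preceq-aI$. Let $\mathcal O$ be the record of any policy run for $T/2$ periods on the matrix $a^2\Theta^{-1}$. Then*
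$$\Delta_T^*(\mathcal M)\ge c\,\mathsf I(\Theta;\mathcal O)/a.$$
*In particular, the following hold for a suitable $\Gamma=C\log^C(NT)$.*

*(i) If $\mathcal M$ consists of the diagonal matrices with entries in $\{-2a,-3a\}$ and $Ta^2\ge4$, then $\Delta_T^*(\mathcal M)\ge c\min\{N,Ta^2\}/a$.*

*(ii) If $\mathcal M$ is $\eta$-separated and $u=\min\{\log|\mathcal M|,T\eta^2\}\ge\Gamma N$, then $\Delta_T^*(\mathcal M)\ge cu/(\Gamma a)$.*

We first treat arbitrary revenue functions, as KST do.

**Theorem 3.** *Every class satisfies*
$$\Delta_T^*(\mathcal F)\lesssim\sqrt{(N+\Psi)\,T}.$$
*If $\mathcal F$ is convex, satisfies $\mathcal F=-\mathcal F$ and has a free diagonal, then $\Delta_T^*(\mathcal F)\approx\sqrt{\Psi T}$.*

Under strong concavity, no assumption on the shape of the class is needed.

**Theorem 4.** *Let $\mathcal F$ have a free diagonal, and suppose that $\Theta\preceq-I$ for all $\Theta\in\mathcal F$. Then $\Delta_T^*(\mathcal F)\approx\Psi$.*

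The upper bound in Theorem 4 is elementary and is attained by greedy pricing with the estimator (2). The substance is the lower bound, which says that no such class is easier than its entropy suggests.

### 3.3. Analysis of the Sparsity Frameworks

**Corollary 2.** *For the classes of Section 2.2, the minimax regret is as follows, up to logarithmic factors. An entry larger than $T$ is to be read as $T$.*

| Framework | Upper bound of KST | General version | Concave version ($\approx\Psi$) |
|---|---|---|---|
| $L_0$ | $\sqrt{N(N+s)T}$ | $\sqrt{(N+s)T}$ | $N+s$ |
| Off-diagonal | $N\sqrt T$ | $\min\{N^{1/4}T^{3/4},\,N\sqrt T\}$ | $\min\{\sqrt{NT},\,N^2\}$ |
| Spectral | $N\sqrt T$ | $\sqrt{NT}$ | $N$ |

*In each case the minimax estimation error is $\approx\sqrt{\Psi/T}$. If the functions $\kappa$ are uniformly Lipschitz and the features lie in a cube of fixed dimension, the spectral rates hold even when the features are unknown.*

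Thus the average regret becomes small after about $N+s$, $N$ and $N$ periods, in place of $N(N+s)$, $N^2$ and $N^2$. The bounds of KST do not assume symmetry. The next result, proved by standard arguments, shows that neither symmetry nor adaptivity can be dropped.

**Proposition 1.** *Let $d_t=0$ for all $t$, and let $N$ exceed an absolute constant.*

*(a) For $T\ge N^2$, there is a class of at most $2^N$ matrices on which any prices chosen independently of the observations leave a worst-case expected estimation error of at least $cN/\sqrt T$.*

*(b) For $T\ge N^2$, there is a set of $2^{N-1}$ nonsymmetric matrices, each with $N-1$ nonzero entries, on which every policy has worst-case expected estimation error at least $cN/\sqrt T$ and regret at least $cN\sqrt T$.*

*(c) For $T\ge N$, every policy has expected regret at least $\sqrt{NT}/8$ on some diagonal matrix of norm at most $1$.*

For a symmetric class of the size in (a) or (b), Theorem 1 gives error $\lesssim\sqrt{N/T}$. Part (c) shows that the rates $\sqrt{NT}$ under spectral sparsity, and under $L_0$ sparsity with $s\lesssim N$, are optimal for a constant baseline too.

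## 4. Discussion

On a symmetric network, each structural hypothesis can be assessed by one entropy calculation, and the number of products enters only as an additive term. This holds because the seller can feed observed demand residuals back in as prices, which reveals where its model is wrong.

Theorem 1 extends in two simple ways. An unknown baseline can be removed by charging $x$ and $-x$ within a season. Also, the proof uses only independence, second moments and the tail bound (3), so it covers the subexponential shocks of KST. The regret theorems are proved for Gaussian shocks and known baselines.

Several limitations remain. The policies are not computationally efficient, and we have not optimized the powers of the logarithms. The regret policies are given the class and the horizon. When $\Psi$ is much larger than $N$, the lower bound in Theorem 3 uses changing baselines, and the lower bound in Theorem 4 always does. We make no optimality claim for a constant baseline beyond Proposition 1(c). Finally, the proof of Theorem 1 uses the Euclidean price set, and it would be valuable to have an analogue for a box.

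## 5. Proofs

**Proof of Lemma 1.** Put $R=\sqrt{mn}/\gamma$, and let $\mathcal K$ be the convex hull of
$$\bigcup_{S\in\mathcal S}\{U\in V^m:\ SU=U,\ \|U\|_F\le R\}.$$
Let $\Pi$ be the nearest-point map onto $\mathcal K$. It is the $1$-Lipschitz gradient of a convex function, so almost everywhere it has a symmetric Jacobian between $0$ and $I$.

The rule is as follows. Draw an independent standard Gaussian $Z'\in V^m$ and set $Y'=Y+\gamma Z'$. Let $J$ be the Jacobian of $\Pi$ at $Y'$, and let $J_{11},\dots,J_{mm}$ be its diagonal blocks, one for each column. Return $Q=m^{-1}\sum_iJ_{ii}$.

Gaussian integration by parts in $Z'$ gives
$$\gamma m\,\mathbb E\operatorname{tr}Q=\mathbb E\langle Z',\Pi(Y')\rangle\le R\,\mathbb E\max_{S\in\mathcal S}\|SZ'\|_F\le R\big(\sqrt{m\ell}+\sqrt{2h}\big).$$
The last step holds because each $\|SZ'\|_F$ is a $1$-Lipschitz function of $Z'$ with mean at most $\sqrt{m\ell}$. This proves the first bound.

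Next put $U=A^{1/2}Z$ and integrate by parts in $Z$. This is legitimate even if $A$ is singular, since averaging over $Z'$ first makes the integrand smooth. We obtain
$$m\,\mathbb E\operatorname{tr}((I-Q)A)=\mathbb E\langle U,Y'-\Pi(Y')\rangle\le\sqrt{mn}\,\big(\mathbb E\operatorname{dist}(Y',\mathcal K)^2\big)^{1/2}.$$
Let $S$ attain the minimum in the hypothesis. Scaling $SU$ down to norm at most $R$ gives a point of $\mathcal K$, so
$$\operatorname{dist}(Y',\mathcal K)\le\|\Xi\|_F+\gamma\|Z'\|_F+\|(I-S)U\|_F+(\|U\|_F-R)_+.$$
Each of the first three terms has $L^2$ norm at most $\gamma\sqrt{mn}$. So does the fourth, because $(x-R)_+\le x^2/(4R)$ and $\mathbb E\|U\|_F^4\le3(mn)^2$. The second bound follows. ∎

**Proof of Lemma 2.** We work in the range of $P$. All observations are projected onto it, and $\Theta$ and the members of $\mathcal M$ are replaced by their compressions. After passing to a maximal $\delta$-separated subset of $\mathcal M$ and doubling $\delta$, we may assume that $h\le CN^2\Lambda$. Fix $B^*\in\mathcal M$ with $\|\Theta-B^*\|\le\delta$.

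Below, "with high probability" means with probability at least $1-e^{-C'\Lambda}$. There are $e^{O(\Lambda)}$ such events, and $C'$ is taken large enough for a union bound. We use the fact that a centered Gaussian vector $\xi$ satisfies
$$\|\xi\|\le C\Lambda\,(\mathbb E\|\xi\|^2)^{1/2}\quad\text{with high probability.}\tag{3}$$

Fix the cap $R=C\Lambda\sqrt n$. To *multiply a vector $x$ at precision $\sigma$*, make the measurement $(x/R,\lceil R^2/\sigma^2\rceil)$ and rescale by $R$. The result is $\Theta x$ plus noise of covariance at most $\sigma^2I$. Since $R$ is fixed, this noise is independent of $x$ and of the past. If $\|x\|>R$, the procedure stops and returns an arbitrary answer. We analyze the procedure without the cap and check that, with high probability, the cap is never exceeded.

Let $\rho=C\Lambda^6$, with $C$ large. If $n\le\rho$, multiply an orthonormal basis at precision $\delta/(C\Lambda n)$ and symmetrize the resulting matrix. By (3), its Frobenius error is at most $\delta$ with high probability, and we return it with $G=I$. From now on assume $n>\rho$, and set
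$$\ell=\lceil n/\rho\rceil,\qquad m=\lceil C(h+\Lambda)/\ell\rceil .$$

*Step 1: an estimate whose error is nearly of rank $\ell$.* For $B,B'\in\mathcal M$, let $F_{BB'}=F_{B'B}$ project onto $\ell$ eigenvectors of $B-B'$ with the largest absolute eigenvalues. Draw a standard Gaussian $n\times m$ matrix $Z$, and multiply its columns at precision $\delta/(C\Lambda\sqrt\rho)$. This gives $Y=\Theta Z+\Xi$.

By (3), with high probability the cap is respected and $\|\Xi\|_F\le\delta\sqrt{m\ell}$. Moreover, with high probability every projection $F=F_{BB^*}$, $B\in\mathcal M$, satisfies
$$\|F(\Theta-B^*)Z\|_F\le2\delta\sqrt{m\ell},\qquad \|FZ\|_F\ge\tfrac12\sqrt{m\ell}.$$
Indeed, by Gaussian concentration each inequality fails with probability at most $e^{-cm\ell}$, and there are at most $e^h$ such projections.

Select any $B\in\mathcal M$ that satisfies
$$\|F_{BB'}(Y-BZ)\|_F\le3\delta\sqrt{m\ell}\quad\text{for all }B'\in\mathcal M.$$
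On the events above, $B^*$ passes this test, so a selection exists. Put $F^*=F_{BB^*}$. Since both $B$ and $B^*$ pass,
$$\|F^*(B^*-B)Z\|_F\le6\delta\sqrt{m\ell}.$$
The left side is at least $\|F^*Z\|_F$ times the $\ell$-th singular value of $B^*-B$. That singular value is therefore at most $12\delta$. Writing $E=\Theta-B$, we conclude that
$$\|(I-F^*)E\|\le13\delta.\tag{4}$$
The projection $F^*$ is unknown, but it belongs to the known list $\{F_{BB'}:B'\in\mathcal M\}$. Since $B$ is known, the seller can now multiply vectors by $E$.

*Step 2: one trial.* Let $q$ be the least even integer with $q\ge\log_2N$. We maintain a projection $G$ and a number $\lambda$ such that
$$\operatorname{tr}\big((GE^2G)^q\big)\le n\lambda^{2q}.\tag{5}$$
Initially $G=I$ and $\lambda=2K$. Condition on the past, and suppose that (4) and (5) hold and that $\lambda\ge13\delta/\gamma$.

Put $X=EG/\lambda$. By (5) and the power mean inequality, the singular values of $X$ satisfy
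$$\sum_{i=1}^ns_i(X)^{2j}\le n\qquad(0\le j\le q).\tag{6}$$
Hence any alternating product of at most $q$ factors $X$ and $X^\top$ has squared Frobenius norm at most $n$.

Draw a fresh standard Gaussian matrix $Z$ with $m$ columns in the range of $G$. Multiply it by $E/\lambda$ a total of $q$ times, at precision $\delta/\sqrt q$, and apply $G$ after every second multiplication. Because $E$ is symmetric, these steps apply $X$ and $X^\top$ alternately. The result is
$$Y=A^{1/2}Z+\Xi,\qquad A=(X^\top X)^q,$$
where $\Xi$ is a fixed linear function of the new shocks and is thus independent of $Z$. By (6),
$$\operatorname{tr}A\le n,\qquad \mathbb E\|\Xi\|_F^2\le q\cdot\frac{\delta^2}{q\lambda^2}\cdot mn\le\gamma^2mn.$$
In the same way, every column of every intermediate matrix has second moment at most $2n$. By (3), the cap is respected with high probability.

Let $\mathcal S$ consist of the projections onto the ranges of $GF_{BB'}$, $B'\in\mathcal M$, and let $S^*$ be the one that corresponds to $F^*$. Since $(I-S^*)GF^*=0$, inequality (4) gives
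$$\|(I-S^*)X^\top\|=\|(I-S^*)G(I-F^*)E\|/\lambda\le\gamma .$$
The matrix $A^{1/2}$ is $X^\top$ times an alternating product of $q-1$ factors. Hence, by (6),
$$\operatorname{tr}((I-S^*)A)=\|(I-S^*)A^{1/2}\|_F^2\le\gamma^2n .$$
Lemma 1 therefore applies on the range of $G$ and returns an operator $Q$. Since $2h/m\le\ell$, Markov's inequality shows that with probability at least $1/2$ both of the following hold:
$$\operatorname{tr}Q\le8\gamma^{-2}\sqrt{n\ell},\qquad \operatorname{tr}((I-Q)A)\le16\gamma n=n/4.\tag{7}$$

*Step 3: one round.* Perform $C\Lambda$ independent trials, and keep those that satisfy the first inequality of (7), which the seller can check. Let $G'$ project onto the part of the range of $G$ that is orthogonal to every eigenvector, with eigenvalue above $1/2$, of every kept $Q$. Each kept trial removes at most $2\operatorname{tr}Q$ dimensions, so
$$\operatorname{rank}G-\operatorname{rank}G'\le C\Lambda\,n/\sqrt\rho.\tag{8}$$

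With high probability some trial satisfies both parts of (7). For that trial, $G'\preceq2(I-Q)$ on the range of $G$, and so $\operatorname{tr}(G'A)\le n/2$.

For $M\succeq0$ and a unit vector $v$, Jensen's inequality gives $(v^\top Mv)^q\le v^\top M^qv$. Take $M=X^\top X$ and sum over an orthonormal eigenbasis of $G'MG'$ in the range of $G'$. This yields
$$\operatorname{tr}\big((G'X^\top XG')^q\big)\le\operatorname{tr}(G'A)\le n/2 .$$
Thus (5) holds with $G'$ and $2^{-1/(2q)}\lambda$ in place of $G$ and $\lambda$, and we make this replacement.

*Step 4: conclusion.* Repeat rounds until $\lambda<13\delta/\gamma$. This takes $O(\Lambda^2)$ rounds. By (8), they remove at most $C\Lambda^3n/\sqrt\rho\le n/2$ dimensions in total. At the end, (5) gives
$$\|EG\|\le n^{1/(2q)}\lambda\le C\delta.$$
The number of measurements is $O(\Lambda^4m)\le C\Lambda^C(1+h/n)$. Every precision used is at least $\delta/(C\Lambda^C)$, so every length is at most $C\Lambda^Cn/\delta^2$. ∎

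**Proof of Theorem 1.** Set $P_1=I$. Given $P_j\ne0$, apply Lemma 2 to obtain $B_j$ and $G_j$, and set $P_{j+1}=P_j-G_j$. The rank at least halves each time, so the process ends after $J\le1+\log_2N$ steps. Summing the costs in Lemma 2 gives the stated number and total length of measurements. All steps succeed with probability at least $1-Je^{-\Lambda}\ge1-\beta$.

Return the symmetric matrix
$$\hat\Theta=\sum_j(B_j-P_{j+1}B_jP_{j+1}).$$
Put $E_j=P_j\Theta P_j-B_j$. Since $\Theta=\sum_j(P_j\Theta P_j-P_{j+1}\Theta P_{j+1})$, we have
$$\Theta-\hat\Theta=\sum_jE_jG_j+\Big(\sum_jP_{j+1}E_jG_j\Big)^{\!\top}.$$
The $G_j$ have mutually orthogonal ranges, so $\sum_j\|G_jx\|\le\sqrt J\|x\|$ for every $x$. As $\|E_jG_j\|\le C\delta$, each of the two sums has norm at most $C\delta\sqrt J$. ∎

**Proof of Corollary 1.** Let $J=\lceil\log_2T\rceil$ and $\beta=1/(3JT)$.

We first describe a test of a given symmetric estimate at a level $\lambda$. Let $E$ be the error of the estimate, let $q=\lceil C\log(NT)\rceil$, and use the cap $R=C\log(NT)\sqrt{qN}$. Start from $x_0\sim\mathcal N(0,I)$ and multiply $q$ times by $E/\lambda$ at precision $\lambda$. Reject as soon as an iterate has norm above $R$.

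If $\|E\|\le\lambda$, every iterate has second moment at most $(q+1)N$, and the test accepts with probability at least $1-\beta$. If $\|E\|\ge2\lambda$, the last iterate of the uncapped process has a Gaussian component with standard deviation at least $2^q$. The test then accepts with probability at most $R2^{-q}\le\beta$. It takes $q\lceil R^2/\lambda^2\rceil$ periods.

Now let $\Gamma=C\log^C(NT)$ with $C$ large. For $1\le j\le J$, put $\delta_j=2^{-j}$ and $h_j=T\delta_j^2/\Gamma$. For each $j$ with $h_j\ge N$, do the following:

1. Draw $\lceil e^{h_j}\log(1/\beta)\rceil$ matrices independently from $\mu$.
2. Run the policy of Theorem 1 on this set with tolerance $\delta_j$.
3. Test its output at level $\lambda_j=C_0\delta_j\sqrt{\log N}$.

By the choice of $\Gamma$, each $j$ takes at most $T/J$ periods. Return the accepted estimate with the largest $j$, or $0$ if none is accepted.

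Let $j^*$ be the largest index with $h_{j^*}\ge N+\psi_\mu(\Theta)$. By the definition of $\psi_\mu$, the ball of radius $\delta_{j^*}$ about $\Theta$ has prior mass at least $e^{-h_{j^*}}$. Hence, with probability at least $1-(J+2)\beta\ge1-1/T$, one of the matrices drawn for $j^*$ lies in this ball, run $j^*$ succeeds, and no test errs. The returned estimate then has error at most
$$2\lambda_{j^*}\lesssim\sqrt{(N+\psi_\mu(\Theta))/T}.$$
If no such $j^*$ exists, then $N+\psi_\mu(\Theta)\gtrsim T$. In that case it suffices that the error is at most $\max\{K,2\lambda_1\}$ when no test errs. ∎

**Proof of Lemma 3.** The definition of $\Psi$ gives $H(\delta_0)\ge\Psi/2$. A maximal $\delta_0$-separated set is a $\delta_0$-cover, which proves the first claim.

Put $J=\lceil\log_2(2K/\delta_0)\rceil$. By (1), $1\le J\le C\log T$. Since $H(2^J\delta_0)=0$, some scale $\rho=2^j\delta_0$ with $0\le j<J$ satisfies
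$$H(\rho)-H(2\rho)\ge\Psi/(2J).$$
Take a minimal $2\rho$-cover of $\mathcal F$, and within each of its balls take a maximal $\rho$-separated subset of $\mathcal F$. Together these subsets form a $\rho$-cover, so one of them has at least $e^{\Psi/(2J)}$ points. Its diameter is at most $4\rho$. Shrink it toward the center of the star by the factor $\eta/\rho$. ∎

**Proof of Theorem 2.** Choose a $\delta$-cover with $H(\delta)+T\delta^2\le\Psi+1$, and apply Corollary 1 with $\mu$ uniform on it. Replace the estimate by $0$ if its norm exceeds $2K$, which cannot increase its error. The expected error is then $\lesssim\min\{1,\sqrt{(N+\Psi)/T}\}$. By (1), this is $\lesssim\sqrt{\Psi/T}$.

For the lower bound, take the second set in Lemma 3, with $\eta=c'\sqrt{\Psi/(T\log T)}$. Under any policy, the Kullback–Leibler divergence between the laws generated by two of its members is at most $T(4\eta)^2/2$. For small $c'$, this is a small multiple of the log-cardinality of the set. Fano's inequality, or Le Cam's bound if the set has two points, then gives an expected error of at least $c\eta$ (Tsybakov 2009, Chapter 2). ∎

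**Proof of Lemma 4.** Put $\alpha=1/(4K^2)$ and $u_k(B)=(\Theta-B)v_k$. Define
$$f_k(B)=\|y_k-Bv_k\|^2-\|z_k\|^2=\|u_k(B)\|^2+2\langle u_k(B),z_k\rangle .$$
Note that $\alpha\le1/4$ and $\alpha\|u_k(B)\|^2\le1$. Given the past and $v_k$, we therefore have
$$\mathbb E\,e^{-\alpha f_k(B)}\le e^{-\alpha\|u_k(B)\|^2/2}\le1-\tfrac\alpha4\|u_k(B)\|^2 .$$
Let $\Phi_k$ be the average over $B\in\mathcal M$ of $\exp(-\alpha\sum_{j\le k}f_j(B))$. Then $\Phi_k/\Phi_{k-1}=\sum_B\omega_k(B)e^{-\alpha f_k(B)}$. Two applications of Jensen's inequality give
$$\mathbb E\log(\Phi_k/\Phi_{k-1})\le-\tfrac\alpha4\,\mathbb E\|(\Theta-\hat\Theta_k)v_k\|^2 .$$
Keeping only the member of $\mathcal M$ nearest to $\Theta$ gives $\mathbb E\log\Phi_k\ge-\log|\mathcal M|-\alpha T\delta^2$ for $k\le T$. Summing the previous display over $k$ completes the proof. ∎

**Proof of Lemma 5.** Run the given policy as an auxiliary experiment, with its own independent randomness. Let $x_k\in\mathbb B$ be its queries and $w_k=a^2\Theta^{-1}x_k+z_k$ its answers. Give the seller the baseline $d_t=2ax_k$ in season $k$. The pair $(\Theta,(d_t))$ is independent of the seller's randomization and shocks. The seller's average regret is therefore at most its worst-case regret.

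In season $k$ the optimal price is $p_t^*=-a\Theta^{-1}x_k\in\mathbb B$, and
$$r_t(p_t^*)-r_t(p_t)=-(p_t-p_t^*)^\top\Theta(p_t-p_t^*)\ge a\|p_t-p_t^*\|^2 .$$
Consider the joint record of both experiments, including their random seeds, with $w_k$ listed at the end of season $k$. Given $\Theta$ and the past,
$$D_t\sim\mathcal N\big(d_t/2+\Theta(p_t-p_t^*),\,I\big),\qquad w_k\sim\mathcal N(-ap_{2k}^*,\,I).$$
Compare these laws with $\mathcal N(d_t/2,I)$ and $\mathcal N(-ap_{2k},I)$, which depend on the past alone. The chain rule gives
$$\mathsf I(\Theta;\mathcal O)\le\mathsf I(\Theta;\text{joint record})\le\tfrac12(K^2+1)\,a^2\sum_t\mathbb E\|p_t-p_t^*\|^2\le Ca\,\mathbb E\Delta_T .$$
This proves the main inequality.

For (i), query each of $\min\{N,\lfloor Ta^2/4\rfloor\}$ coordinate vectors $\lceil a^{-2}\rceil$ times. The corresponding diagonal entries of $a^2\Theta^{-1}$ are independent, and each takes two values $a/6$ apart. Each therefore contributes at least $c$ to the mutual information.

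For (ii), the identity $\Theta-\Theta'=\Theta(\Theta'^{-1}-\Theta^{-1})\Theta'$ shows that the matrices $a^2\Theta^{-1}$ are $\eta/K^2$-separated. They have norm at most $1$. Put $h=u/\Gamma\ge N$, and restrict $\mathcal M$ to $\lfloor e^h\rfloor$ members. Apply Theorem 1 to the corresponding matrices $a^2\Theta^{-1}$, with $\delta=c\eta/\sqrt{\log N}$ and $\beta=1/4$. It identifies $\Theta$ with probability at least $3/4$.

Since $\eta\ge T^{-1/2}$, this takes at most $C\log^C(NT)\,h/\eta^2$ periods, which is at most $T/2$ when $\Gamma$ is large enough. Fano's inequality gives $\mathsf I(\Theta;\mathcal O)\ge\frac34\log\lfloor e^h\rfloor-\log2\ge h/4$. ∎

**Proof of Theorem 3.** *Upper bound.* Fix a $\delta$-cover $\mathcal M$ of $\mathcal F$ with $\log|\mathcal M|+T\delta^2\le\Psi+1$. The policy uses the hidden convexity of quadratic maximization over a ball (Ben-Tal and Teboulle 1996), and it runs Theorem 1 in directions where exploration is cheap.

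*Step 1: a concave surrogate.* The policy keeps a symmetric matrix $\tilde\Theta$ and a scale $\eta\le4K$. Put
$$\nu=\max\{0,\lambda_{\max}(\tilde\Theta)\}+\eta,\qquad A=\nu I-\tilde\Theta\succeq\eta I .$$
Call the pair $(\tilde\Theta,\eta)$ *valid* if $\pm(\Theta-\tilde\Theta)\preceq A/4$. The initial pair $(0,4K)$ is valid.

Let $\nu^*=\max\{0,\lambda_{\max}(\Theta)\}$ and $A^*=\nu^*I-\Theta\succeq0$. A valid pair satisfies
$$\tfrac34A\preceq\nu I-\Theta\preceq\tfrac54A,\qquad \nu\le\nu^*+\tfrac54\eta,\qquad A\preceq2(A^*+\eta I).\tag{9}$$
The first relation restates validity. The second is immediate if $\lambda_{\max}(\tilde\Theta)<0$, and otherwise follows by testing the first on a leading eigenvector of $\tilde\Theta$. The third follows from the first two. In particular, $\|A\|\le C$.

For a valid pair, the function
$$\bar r_t(p)=r_t(p)+\nu(1-\|p\|^2)$$
is concave, dominates $r_t$ on $\mathbb B$, and equals $r_t$ on the unit sphere.

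*Step 2: prices in one season.* Feed the estimator (2) one observation per season, namely the season's average of $D_t-d_t$ at its average price $v_k$. In season $k$, let $\bar p_k$ maximize over $\mathbb B$ the function obtained from $\bar r_t$ by replacing $\Theta$ with $\hat\Theta_k$. First-order optimality of $\bar p_k$ and concavity of $\bar r_t$ give
$$\max_{\mathbb B}r_t\le\bar r_t(\bar p_k)+4\|(\Theta-\hat\Theta_k)\bar p_k\|.$$

Let $e$ be a unit vector, specified below, and put $w_k=1-\|\bar p_k\|^2$. The two roots $\xi$ of $\|\bar p_k+\xi e\|^2=1$ have product $-w_k$. They therefore support a distribution with mean $0$ and variance $w_k$. Draw $\xi,\xi'$ independently from it, and charge $\bar p_k+\xi e$ and $\bar p_k+\xi'e$ in the two periods.

Both prices lie on the sphere, so each has expected revenue $\bar r_t(\bar p_k)-w_ke^\top(\nu I-\Theta)e$. By (9), the conditional expected regret of each period is at most
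$$4\|(\Theta-\hat\Theta_k)\bar p_k\|+\tfrac54\,w_k\,e^\top Ae.\tag{10}$$
The conditional mean of $v_k$ is $\bar p_k$. By Jensen's inequality, Lemma 4 and the Cauchy–Schwarz inequality, the first terms in (10) contribute at most $C\sqrt{(\Psi+1)T}$ in total.

*Step 3: simulating measurements.* Put $L=(\eta A^{-1})^{1/2}\preceq I$. We simulate a measurement $(u,\tau)$ of the symmetric matrix $L\Theta L$. The case $u=0$ is trivial. Otherwise let $x=Lu$, and use $e=x/\|x\|$ in Step 2.

The difference of the two demands in season $k$, divided by $\sqrt2$, equals
$$\zeta_k\Theta e+z_k',\qquad \zeta_k=(\xi-\xi')/\sqrt2,\qquad z_k'\sim\mathcal N(0,I).$$
Here $\zeta_k^2\le2$, and the conditional mean of $\zeta_k^2$ is $w_k$. Continue until $\sum\zeta_k^2\ge\tau\|x\|^2$, where the sum runs over the seasons of this measurement.

While the measurement is in progress, prices depend on the new shocks only through their season averages. These averages are independent of the differences $z_k'$. Conditionally on the $\zeta_k$, the least squares estimate of $\Theta x$ is therefore Gaussian and unbiased, with covariance
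$$\frac{\|x\|^2}{\sum\zeta_k^2}\,I\preceq I/\tau.$$
Multiply it by $L$, and add independent Gaussian noise to bring its covariance up to $I/\tau$. The result has exactly the law $\mathcal N(L\Theta Lu,I/\tau)$.

Optional stopping gives $\mathbb E\sum w_k=\mathbb E\sum\zeta_k^2\le\tau\|x\|^2+2$, also when the horizon cuts the measurement short. Moreover, $x^\top Ax=\eta\|u\|^2\le\eta$. Over this measurement, the second terms in (10) thus contribute at most
$$C(\tau\eta+1).\tag{11}$$

*Step 4: phases.* Let $\eta_{\min}=32C_0\sqrt{(N+\Psi)\log N/T}$. While $\eta>\eta_{\min}$, run the policy of Theorem 1 on $L\Theta L$, using simulated measurements. Use the family $\{LBL:B\in\mathcal M\}$, the tolerance $\eta/(32C_0\sqrt{\log N})\ge\delta$, and $\beta=T^{-2}$. By (11) and the two cost bounds in Theorem 1, this phase contributes $\lesssim(N+\Psi)/\eta$.

If the run returns $M$, pass to the pair $(\tilde\Theta',\eta')=(L^{-1}ML^{-1},\eta/2)$. We claim that the new pair is valid when the run succeeds. In that case $\|M-L\Theta L\|\le\eta/32$, so by (9),
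$$\pm(\Theta-\tilde\Theta')\preceq A/32\preceq(A^*+\eta I)/16.$$
It follows that $\nu'\ge\nu^*+\eta/2-\eta/16$. This is trivial if $\nu^*=0$, and otherwise follows by testing on a leading eigenvector of $\Theta$. Hence
$$A'\succeq A^*+\tfrac7{16}\eta I-\tfrac1{16}(A^*+\eta I)\succeq\tfrac38(A^*+\eta I).$$
Thus $\pm(\Theta-\tilde\Theta')\preceq A'/6$, which proves the claim.

Once $\eta\le\eta_{\min}$, keep the pair fixed. If $\lambda_{\max}(\tilde\Theta)\ge0$, take $e$ to be a leading eigenvector of $\tilde\Theta$, so that $e^\top Ae=\eta$. Otherwise $\nu=\eta$, and we charge $\bar p_k$ in both periods, which replaces the second term of (10) by $\eta w_k$. In either case, these terms contribute at most $CT\eta_{\min}$.

There are $O(\log T)$ phases, and the regret of one period is at most $C$. Failed runs therefore contribute at most $C$ in expectation. Altogether,
$$\mathbb E\Delta_T\lesssim\sqrt{(\Psi+1)T}+\frac{N+\Psi}{\eta_{\min}}+T\eta_{\min}\lesssim\sqrt{(N+\Psi)T}.$$
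For a class with a free diagonal, this bound, the trivial bound $CT$ and (1) give $\Delta_T^*(\mathcal F)\lesssim\sqrt{\Psi T}$.

*Lower bound.* Take the second set in Lemma 3, with $\eta=\min\{\delta_0,1/2\}$. By (1), $\eta\ge c\delta_0$. Fix a member $B_0$ of this set, and associate with each member $B$ the matrix
$$\Theta_B=(B-B_0)/4-2\eta I .$$
It is the midpoint of $(B-B_0)/2$ and $-4\eta I$, both of which lie in $\mathcal F$. The matrices $\Theta_B$ are $\eta/4$-separated and satisfy $-3\eta I\preceq\Theta_B\preceq-\eta I$.

For this family, the quantity $u$ in Lemma 5(ii) satisfies $u\gtrsim\Psi$. If $u\ge\Gamma N$, that lemma with $a=\eta$ gives
$$\Delta_T^*(\mathcal F)\gtrsim\Psi/\eta\gtrsim\sqrt{\Psi T}.$$
Otherwise $\Psi\lesssim\min\{N,T\}$. The class is convex and contains $0$, so it contains the diagonal matrices of Lemma 5(i) for every $a\le1$. Taking $a=\min\{1,\sqrt{N/T}\}$ gives $\Delta_T^*(\mathcal F)\ge c\sqrt{T\min\{N,T\}}\gtrsim\sqrt{\Psi T}$. ∎

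**Proof of Theorem 4.** Run the estimator (2) on the same cover $\mathcal M$ as above, with one observation per period. Let $p_t$ maximize $p\cdot(d_t+\hat\Theta_tp)$ over $\mathbb B$. First-order optimality and $\Theta\preceq-I$ give, for every $p\in\mathbb B$,
$$r_t(p)-r_t(p_t)\le2\|(\Theta-\hat\Theta_t)p_t\|\,\|p-p_t\|-\|p-p_t\|^2\le\|(\Theta-\hat\Theta_t)p_t\|^2 .$$
Lemma 4 yields $\mathbb E\Delta_T\le C\Psi$.

For the lower bound, take the first set in Lemma 3, for which $u=\Psi/2$. If $u\ge\Gamma N$, apply Lemma 5(ii) with $a=1$. Otherwise $\Psi\lesssim\min\{N,T\}$, and Lemma 5(i) with $a=1$ suffices. ∎

**Proof of Corollary 2.** All the classes have a free diagonal and are star-shaped about $-2I$. Their concave versions satisfy $\Theta\preceq-I$. For $\delta\le1$, covering the vector $b$ adds at most $N\log(C/\delta)$ to the entropy. We compute $\Psi$ in each framework. The computation is the same for both versions.

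*$L_0$ sparsity.* Choosing a support and covering the unit ball of the corresponding subspace gives $H(\delta)\le C(N+s)\log(CN/\delta)$. Conversely, one fixed support gives a subspace of dimension $k=\min\{\lfloor s/2\rfloor,\binom N2\}$. Its unit ball contains $2^k$ points that are $1/2$-separated. With (1), we obtain $\Psi\approx\min\{T,N+s\}$. The same estimate holds for the subclass with this fixed support, whose general version is convex and centrally symmetric.

*Off-diagonal sparsity.* Since $\|W\|_F\le1$, the matrix $W$ is within $\delta$ of a matrix of rank at most $\delta^{-2}$. Hence
$$H(\delta)\le CN\min\{\delta^{-2},N\}\log(C/\delta).$$
Conversely, let $n=\lfloor N/2\rfloor$ and $1\le k\le n$. Take an $n\times k$ matrix with entries $\pm1/N$ and repeat each column $\lfloor n/k\rfloor$ times. Use the result and its transpose as off-diagonal blocks of $W$. The Gilbert–Varshamov bound gives $e^{cNk}$ such matrices at mutual Frobenius distance at least $c$. Their differences have rank at most $2k$, so they are $c/\sqrt k$-separated in operator norm.

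Thus $\Psi\ge c\min\{Nk,T/k\}$ for every such $k$. Optimizing over $\delta$ and $k$ gives $\Psi\approx\min\{T,\sqrt{NT},N^2\}$. The general version is itself convex and centrally symmetric.

*Spectral sparsity.* Changing every entry of $W$ by at most $\delta/N$ changes $W$ by at most $\delta$ in operator norm. Covering $\kappa$ at this scale adds a power of $\log(N/\delta)$ to the entropy. If the features are unknown, covering them adds $O(N\log(N/\delta))$. With (1), we obtain $\Psi\approx\min\{T,N\}$. The same estimate holds for the subclass $W=0$, whose general version is convex and centrally symmetric.

The stated rates now follow from Theorems 2, 3 and 4. ∎

**Proof of Proposition 1.** (a) Let $\Theta=avv^\top$, where $v$ is uniform on $\{\pm N^{-1/2}\}^N$ and $a=c'N/\sqrt T$. If the prices are independent of $v$, the information in the data is at most
$$\tfrac12\sum_t\mathbb E\|\Theta p_t\|^2\le Ta^2/(2N)=c'^2N/2 .$$
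Two such matrices at distance less than $a/2$ satisfy $\langle v,v'\rangle^2>3/4$. By Hoeffding's inequality, any open ball of radius $a/4$ therefore has prior mass at most $2e^{-3N/8}$. For small $c'$, Fano's inequality shows that the error is at least $a/4$ with probability at least $1/2$.

(b) We use the usual hypercube argument for linear bandits (Lattimore and Szepesvári 2020). Let $\Theta=e_1\theta^\top$, where $\theta_1=0$, the other entries are independent and uniform on $\{\pm a\}$, and $a^2=(N-1)/(16T)$. Matrices with one nonzero row are also the hard case for one-sided queries in Amsel et al. (2025).

Flipping $\theta_j$ changes the law of the data by a divergence of $2a^2\,\mathbb E\sum_tp_{t,j}^2$, and these divergences sum to at most $2a^2T$. Let $\mathrm{TV}_j$ be the total variation distance between the laws of the data given $\theta_j=a$ and given $\theta_j=-a$. Convexity, Pinsker's inequality and the Cauchy–Schwarz inequality give
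$$\sum_j\mathrm{TV}_j\le\sqrt{(N-1)a^2T}=(N-1)/4.$$
At any time, the posterior mean $\bar\theta$ therefore satisfies
$$\mathbb E\|\bar\theta\|^2\le a^2\sum_j\mathrm{TV}_j\le\|\theta\|^2/4,\qquad\text{where }\|\theta\|=\frac{N-1}{4\sqrt T}.$$

Every estimator of $\theta$ thus has mean squared error at least $\frac34\|\theta\|^2$. Projecting the estimator onto the ball of radius $\|\theta\|$ shows that its mean error is at least $\frac38\|\theta\|$. The optimal revenue is $\|\theta\|/2$, while the expected revenue in any period is at most $\mathbb E\|\bar\theta\|/2\le\|\theta\|/4$. The regret is therefore at least $(N-1)\sqrt T/16$.

(c) Under $\Theta=0$, some product $i$ has $\mathbb E\sum_tp_{t,i}^2\le T/N$. Let $\Theta=ae_ie_i^\top$ with $a=\frac12\sqrt{N/T}$. The divergence from the first law to the second is at most $a^2T/(2N)=1/8$. By Pinsker's inequality, under the second law
$$\mathbb E\sum_tp_{t,i}^2\le T/N+T/4\le3T/4 .$$
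The regret is therefore at least $aT/4=\sqrt{NT}/8$. ∎

## References

Amir R, Erickson P, Jin J (2017) On the microeconomic foundations of linear demand for differentiated products. *Journal of Economic Theory* 169:641–665.

Amsel N, Avi P, Chen T, Keles FD, Hegde C, Musco C, Musco C, Persson D (2025) Query efficient structured matrix learning. arXiv:2507.19290.

Arias-Castro E, Candès EJ, Davenport MA (2013) On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* 59(1):472–481.

Ben-Tal A, Teboulle M (1996) Hidden convexity in some nonconvex quadratically constrained quadratic programming. *Mathematical Programming* 72:51–63.

Cai TT, Zhou HH (2012) Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40(5):2389–2420.

Catoni O (2004) *Statistical Learning Theory and Stochastic Optimization*. Springer.

den Boer AV (2014) Dynamic pricing with multiple products and partially specified demand distribution. *Mathematics of Operations Research* 39(3):863–888.

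Hardt M, Price E (2014) The noisy power method: A meta algorithm with applications. *Advances in Neural Information Processing Systems* 27.

Huang B, Huang K, Kakade SM, Lee JD, Lei Q, Wang R, Yang J (2021) Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.

Keskin NB, Simchi-Levi D, Talwai P (2021) Dynamic pricing and demand learning on a large network of products: A PAC-Bayesian approach. arXiv:2111.00790.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5):1142–1167.

Lattimore T, Hao B (2021) Bandit phase retrieval. arXiv:2106.01660.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Meyer M, Woodroofe M (2000) On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28(4):1083–1104.

Mueller J, Syrgkanis V, Taddy M (2019) Low-rank bandit methods for high-dimensional dynamic pricing. arXiv:1801.10242.

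Stein CM (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9(6):1135–1151.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

Wang X, Bastani H, Bastani O, Ren Z (2026) Learning to target with network interference. arXiv:2605.27794.

Yang Y, Barron A (1999) Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27(5):1564–1599.
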